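# Averaging rules for the modified barrier method

Claude

*Autonomous unpublished manuscript*

**When its barrier parameter $k$ is held fixed, the modified barrier method solves a convex program through averages of its primal iterates. We determine which averages may be used, when the weights are prescribed in advance and the program is any differentiable convex program with a Slater point and a nonempty bounded optimal set. The averages approach the optimal set of every such program if and only if the weights are asymptotically nonincreasing in the iteration number. For every other rule we find the exact worst-case limiting constraint violation. It is $(1-2/e)/k$ for linearly increasing weights and $1/k$ for the mean of the last half of the iterates. The worst case is approached, from all initial multipliers, by minimizing a $C^\infty$ convex function over a quadrant. For a finite number of iterations we give a corresponding bound in terms of the growth of the multipliers, and show that it is sharp already for linear programs.**

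## Introduction

This paper concerns the recovery of primal solutions in the modified barrier method of Polyak [1]. The method attaches to each constraint of a convex program a logarithmic barrier that is shifted by $1/k$ and weighted by a multiplier. It alternates between minimizing the resulting function and updating the multipliers. The parameter $k$ need not be driven to infinity. If it stays fixed, however, the barriers permit each iterate to violate a constraint by almost $1/k$.

Jensen and Polyak [2] analyzed the method for arbitrary fixed $k>0$, without nondegeneracy assumptions. They obtained asymptotically feasible points by averaging the iterates over blocks, which are selected after the whole sequence of multipliers is known. Their tool was the arithmetic–geometric mean inequality, and they asked whether the oscillation against which it protects can occur. Powell [3] proved that for linear programs the iterates themselves converge.

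For nonlinear programs, the other analyses known to us use the plain mean of all the iterates, weighted by the penalty parameters when these vary. This is so for the exponential multiplier method [4], for entropy-like and nonlinear rescaling methods, which include the present one [5, 6], and for recent work on Bregman multiplier methods [7, 8].

The plain mean gives the earliest iterates as much weight as the latest, and in neighboring methods one does not do this. The classical method of multipliers needs no averaging [9]. In dual subgradient methods, iterate $s$ may be given a weight proportional to a positive power of $s$ [10]. In stochastic gradient methods it pays to discard a fixed fraction of the iterates [11]. The blocks of [2] also discard the early iterates, and this suggests a question that we have not seen asked: *which averaging rules, fixed before the run, are valid for the modified barrier method, and by how much do the others fail?*

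We show that a rule is valid exactly when its weights are asymptotically nonincreasing. Sufficiency is to be expected, since a nonincreasing weighting is a mixture of plain means. The substance of the result is the converse, together with the exact size of the failure. In particular, a predetermined schedule of blocks $s_l<s\le s_{l+1}$ is valid if and only if $s_l/s_{l+1}\to0$. Blocks that double in length, and means over the last 99 percent of the iterates, have the worst possible limiting violation $1/k$. Slow convergence is not the cause, for in our examples the multipliers and objective values converge geometrically.

We begin with a finite number of iterations, where the extremal programs are linear and the argument is algebraic. We then treat the limit, where smooth nonlinear programs take their place. Several ingredients have precedents. Inactive constraints were used to steer the central path in [12]. Smooth convex problems with oscillating central paths or iterates were constructed in [13, 14]. The pooling used in Proposition 1 is that of isotonic regression [15].

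## Finite averages and linear programming problems

We consider the program

$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\ge0,\quad i=1,\dots,m, \tag{1}$$

where the functions are differentiable on $\Re^n$, $f_0$ is convex, and $f_1,\dots,f_m$ are concave. We call (1) *regular* if its optimal set $X^*$ is nonempty and bounded and some point satisfies all the constraints strictly. The optimal value is $f^*$, and the violation at $x$ is

$$v(x)=\max\{0,-f_1(x),\dots,-f_m(x)\}.$$

For fixed $k>0$, the modified barrier function is

$$F(x,u;k)=f_0(x)-\frac1k\sum_{i=1}^m u_i\ln[kf_i(x)+1],$$

with the value $\infty$ unless every $kf_i(x)+1$ is positive.

**Algorithm 1**

1. Initialization: set $s=0$ and choose $u^0>0$.
2. Primal update: $x^{s+1}\in\operatorname{argmin}_x F(x,u^s;k)$.
3. Dual update: $u_i^{s+1}=u_i^s/[kf_i(x^{s+1})+1]$ for $i=1,\dots,m$.
4. Iteration: increase $s$ by one and return to step 2.

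The algorithm is well defined for regular programs (see Proposition 3). Step 3 gives the identity on which the averaging argument of [2] rests:

$$\prod_{s=1}^t[kf_i(x^s)+1]=\frac{u_i^0}{u_i^t}. \tag{2}$$

With this in mind, we call a positive vector $z\in\Re^N$ *admissible* if $z_1\cdots z_t\ge1$ for $t=1,\dots,N$. For $w\in\Re^N_+$ we define

$$\gamma(w)=\inf\Big\{\sum_{s=1}^N w_sz_s \;\Big|\; z\text{ admissible}\Big\}. \tag{3}$$

If $z$ is admissible and $p_1\ge\dots\ge p_N\ge p_{N+1}=0$, summation by parts gives

$$\sum_{s=1}^N p_s\ln z_s=\sum_{t=1}^N(p_t-p_{t+1})\ln(z_1\cdots z_t)\ge0. \tag{4}$$

A small example shows what increasing weights can do. We take $k=1$ and the program

$$\min 286x\quad\text{subject to}\quad x\ge0,\quad 1+x\ge0,\quad 8-2x\ge0.$$

**Table 1** Two exact iterations on the example. Each row satisfies $u_1+u_2-2u_3=286$.

| $s$ | $x^s$ | $u_1^s$ | $u_2^s$ | $u_3^s$ |
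|---|---|---|---|---|
| 0 | | 24 | 1242 | 490 |
| 1 | $1$ | 12 | 414 | 70 |
| 2 | $-1/2$ | 24 | 276 | 7 |

No multiplier exceeds its initial value, and the plain mean $1/4$ is feasible. The weights $w=(1/5,4/5)$ give the infeasible point $-1/5$. We shall see that $\gamma(w)=4/5$, so this run attains the bound of the following theorem with $\rho=1$.

**Theorem 1** *Let $k>0$ and $\rho\ge1$, let $w\in\Re^N$ be a probability vector, and put*

$$\bar x=\sum_{s=1}^N w_sx^s,\qquad E(w,\rho)=\frac1k\big[1-\gamma(w_1/\rho,w_2,\dots,w_N)\big].$$

1. *Every run of Algorithm 1 on a regular program with $u^s\le\rho u^0$ for $s=1,\dots,N$ satisfies $v(\bar x)\le E(w,\rho)$.*
2. *The supremum of $v(\bar x)$ over these runs is $E(w,\rho)$. This remains true if we allow only nondegenerate linear programs with one variable and $N+3$ constraints, and only dual feasible $u^0$.*
3. *If $\rho>1$, the plain mean is the unique minimizer of $E(\cdot,\rho)$, and the minimum is $(1-\rho^{-1/N})/k$.*

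Two propositions precede the proof. The first evaluates $\gamma$.

**Proposition 1** [pooling] *Let $w>0$. Form the least concave majorant of the points $(t,\ \ln w_1+\dots+\ln w_t)$, $t=0,\dots,N$, and let $\ln\hat w_s$ be its slope on $[s-1,s]$. Then $\gamma(w)=\sum_s\hat w_s$, and the infimum in (3) is attained at $z_s=\hat w_s/w_s$. In particular, if $w$ is nondecreasing, then $\gamma(w)=N(w_1\cdots w_N)^{1/N}$.*

*Proof* The vector $\hat w$ is nonincreasing. The gaps $d_t=\sum_{s\le t}\ln(\hat w_s/w_s)$ are nonnegative, so $(\hat w_s/w_s)$ is admissible and $\gamma(w)\le\sum_s\hat w_s$.

Moreover, $d_N=0$, and $d_t=0$ whenever $\hat w_t>\hat w_{t+1}$. Summation by parts therefore gives $\sum_s\hat w_s\ln(\hat w_s/w_s)=0$. For any admissible $z$, the inequality $r\ge1+\ln r$ yields

$$w_sz_s\ge\hat w_s\big[1+\ln z_s-\ln(\hat w_s/w_s)\big].$$

Summing and applying (4), we obtain $\sum_sw_sz_s\ge\sum_s\hat w_s$. If $w$ is nondecreasing, the majorant is a single segment. ∎

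Thus $\gamma$ is computed by replacing the weights in each linear piece of the majorant by their geometric mean.

The second proposition shows that the initial multipliers exercise complete control over any finite number of primal iterates.

**Proposition 2** [prescribed iterates] *Let $K$ be a compact subset of $(-1/k,\infty)^N$. Consider the linear program with $f_0(x)=x$ and*

$$f_j(x)=\frac jk+(-1)^j\epsilon x\quad(j=1,\dots,N+2),\qquad f_{N+3}(x)=x.$$

*If $\epsilon>0$ is small enough, then for every $\xi\in K$ there is a dual feasible $u^0>0$ for which $x^s=\xi_s$, $s=1,\dots,N$. The first $N+2$ multipliers decrease during these iterations.*

*Proof* We take $\epsilon$ so small that $f_j(\xi_s)>0$ for all $j\le N+2$, all $s$, and all $\xi\in K$. For $j=1,\dots,N+3$, define $q_j\in\Re^{N+1}$ by

$$q_{j,s}=\prod_{r=1}^s[kf_j(\xi_r)+1]^{-1},\qquad s=0,\dots,N.$$

Let $D_j$ be the determinant of the matrix $[q_1,\dots,q_{N+2}]$ with column $j$ deleted. For $j\le N+2$ we have $q_{j,s}\to(j+1)^{-s}$ as $\epsilon\to0$, uniformly on $K$. The $D_j$ thus tend to Vandermonde determinants with strictly decreasing nodes. For small $\epsilon$ they are all nonzero and of one sign. The matrix then has full row rank, and Cramer's rule gives $\sum_j(-1)^j|D_j|q_j=0$.

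It follows that the system

$$\sum_{j=1}^{N+2}(-1)^j\epsilon\,u_j^0\,q_j+q_{N+3}=(1,\dots,1)^{\mathrm T} \tag{5}$$

has a solution, and adding a large multiple of $(|D_j|)$ makes the solution positive. We set $u^0_{N+3}=1$.

Row $0$ of (5) is dual feasibility. If $x^r=\xi_r$ for $1\le r<s$, then $u_j^{s-1}=u_j^0q_{j,s-1}$, and row $s$ says that the derivative of $F(\cdot,u^{s-1};k)$ vanishes at $\xi_s$. This function is strictly convex, so $x^s=\xi_s$. The last assertion follows from $f_j(\xi_s)>0$. ∎

*Remark 1* This program is regular and nondegenerate. Its only solution is $x=0$, where exactly one constraint is active, with multiplier $1$.

*Proof of Theorem 1* Replacing $z_1$ by $\rho z_1$ shows that

$$1-kE(w,\rho)=\inf\Big\{\sum_sw_sz_s\;\Big|\;z>0,\ z_1\cdots z_t\ge1/\rho\text{ for }t=1,\dots,N\Big\}. \tag{6}$$

In particular, $E\ge0$. By (2), the numbers $z_s=kf_i(x^s)+1$ are feasible in (6). Concavity gives $kf_i(\bar x)+1\ge\sum_sw_sz_s$, which proves the first property.

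Conversely, let $z$ be feasible in (6), and apply Proposition 2 with $\xi_s=(z_s-1)/k$. The last multiplier is $1/(z_1\cdots z_s)\le\rho$ and the others decrease, so $u^s\le\rho u^0$. Since $k\bar x+1=\sum_sw_sz_s$, the second property follows.

For equal weights, the arithmetic–geometric mean inequality shows that (6) equals $\rho^{-1/N}$. For unequal weights, put $y_s=1/N-w_s$. Then $\sum_sy_s=0$ and $\sum_sw_sy_s<0$. If $\rho>1$ and $\tau>0$ is small, $z_s=\rho^{-1/N}e^{\tau y_s}$ is feasible in (6) and has value less than $\rho^{-1/N}$. This proves the third property. ∎

## Convex programming problems

The linear programs above change with $N$. We now ask what a single program can do in the limit.

An *averaging rule* $W$ is a sequence of probability vectors $w^l\in\Re^{N_l}$, $l=1,2,\dots$, such that $w_s^l\to0$ for each fixed $s$. Entries beyond $N_l$ are read as zero, so necessarily $N_l\to\infty$. The rule produces the points

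$$\bar x^l=\sum_sw_s^lx^s.$$

We call $W$ *valid* if $\operatorname{dist}(\bar x^l,X^*)\to0$ for every run of Algorithm 1 on every regular program.

For $M\ge1$, let $\gamma_M(w)$ be the infimum in (3) under the additional restriction that all $z_s\le M$. We define

$$\Gamma(W)=\inf_{M\ge1}\ \liminf_{l\to\infty}\gamma_M(w^l),\qquad \Delta(w)=\min_{p_1\ge\dots\ge p_N\ge0}\ \sum_{s=1}^N|w_s-p_s|.$$

Taking all $z_s=1$ shows that $0\le\Gamma(W)\le1$. We say that the weights are *asymptotically nonincreasing* if $\Delta(w^l)\to0$.

**Theorem 2** *Let $k>0$, and let $W$ be an averaging rule.*

1. *Every run of Algorithm 1 on a regular program satisfies*
$$\limsup_{l\to\infty}v(\bar x^l)\le\frac{1-\Gamma(W)}k.$$
2. *For every $\epsilon>0$ there is a coercive convex $C^\infty$ function $f_0$ on $\Re^2$ such that, for the program $\min\{f_0(x)\mid x_1\ge0,\ x_2\ge0\}$ and every $u^0>0$,*
$$\limsup_{l\to\infty}v(\bar x^l)\ge\frac{1-\Gamma(W)-\epsilon}k.$$
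*In each of these runs, $u^s$ and $f_0(x^s)-f^*$ tend to zero at least geometrically.*
3. *The rule is valid if and only if $\Gamma(W)=1$, and this holds if and only if its weights are asymptotically nonincreasing.*

**Corollary 1** *The supremum of $\limsup_l v(\bar x^l)$ over all runs on regular programs has the values given in Table 2.*

**Table 2** Worst-case limiting violation of several rules. In the third and fourth rows, $0\le r_l<N_l$ and $N_l\to\infty$.

| Rule | Worst-case violation |
|---|---|
| Weights proportional to $s^p$ on $1\le s\le l$, with $-1\le p\le0$ | $0$ |
| The same, with $p>0$ | $[1-(p+1)e^{-p}]/k$ |
| Mean of $x^{r_l+1},\dots,x^{N_l}$, with $r_l/N_l\to0$ | $0$ |
| The same, with $\limsup r_l/N_l>0$ | $1/k$ |
| Mean of $x^2,x^4,\dots,x^{2l}$ | $1/k$ |

The proof of the theorem is divided into four propositions. The first collects known facts [2, 6], whose short proof we include.

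**Proposition 3** [boundedness] *For a regular program, Algorithm 1 is well defined, the sequences $\{x^s\}$ and $\{u^s\}$ are bounded, and $\limsup_s f_0(x^s)\le f^*$.*

*Proof* There is no ray $x+td$, with $t\ge0$ and $d\ne0$, on which all $f_i\ge-1/k$ and $f_0\le o(t)$. On such a ray $f_0$ would be nonincreasing and $f_1,\dots,f_m$ nondecreasing. The same would hold on every parallel ray [16, Theorem 8.6], and $X^*$ would be unbounded.

An unbounded closed convex set contains a ray. Hence the sets $\{x\mid f_0(x)\le C,\ f_i(x)\ge-1/k,\ i=1,\dots,m\}$ are compact. So are the level sets of $F(\cdot,u;k)$ for $u>0$, because on a ray in such a set we would have $f_0\le O(\ln t)$. The minimum in step 2 therefore exists.

Let $L(x,u)=f_0(x)-\sum_iu_if_i(x)$ and $\psi(u)=\inf_xL(x,u)$. For $s\ge1$, steps 2 and 3 give $\nabla_xL(x^s,u^s)=0$. Thus $\psi(u^s)=L(x^s,u^s)\le f^*$, and

$$\psi(u^s)\le L(x^{s+1},u^s)=\psi(u^{s+1})-k\sum_iu_i^{s+1}f_i(x^{s+1})^2.$$

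It follows that $\psi(u^s)$ is nondecreasing and $u_i^sf_i(x^s)^2\to0$. At a strictly feasible point $\hat x$ we have $\sum_iu_i^sf_i(\hat x)\le f_0(\hat x)-\psi(u^1)$, so $\{u^s\}$ is bounded. Consequently $u_i^sf_i(x^s)\to0$ and $f_0(x^s)\le f^*+o(1)$. Since $f_i(x^s)>-1/k$, the sequence $\{x^s\}$ is bounded. ∎

**Proposition 4** [monotone weights] *For a probability vector $w$ and $M\ge2$,*

$$1-M\Delta(w)\le\gamma_M(w)\le1-\tfrac14\Delta(w)^2.$$

*Proof* Let $p$ attain $\Delta=\Delta(w)$, and let $z$ be admissible with all $z_s\le M$. By (4), $\sum_sp_s(z_s-1)\ge\sum_sp_s\ln z_s\ge0$. Since $|z_s-1|\le M$, the lower bound follows.

By duality for the $\ell^1$ distance to a convex cone, there is a vector $y$ with all $|y_s|\le1$ and $\sum_sw_sy_s=-\Delta$, whose inner product with every nonincreasing nonnegative vector is nonnegative. In particular, the partial sums of $y$ are nonnegative. Since $\Delta\le1$, the vector $z_s=\exp(\Delta y_s/2)$ is admissible and bounded by $2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\sum_sw_sz_s\le1-\Delta^2/2+\Delta^2/4$. ∎

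The next proposition is the counterpart of Proposition 2 for an infinite run. One variable serves as a clock, from which the iteration number can be read up to a constant phase. The other variable is made to follow a prescribed function of the clock.

**Proposition 5** [prescribed oscillation] *Let $k>0$ and $\eta>0$. Let $H:\Re\to\Re$ be a $C^\infty$ function that is bounded together with each of its derivatives, and suppose that*

$$\liminf_{N\to\infty}\frac1N\sum_{s=1}^NH(s+\phi)\ge\eta\qquad\text{for every }\phi\in\Re. \tag{7}$$

*Then there is a coercive convex $C^\infty$ function $f_0$ on $\Re^2$ with the following property. For the constraints $x_1\ge0$, $x_2\ge0$ and every $u^0>0$, there is a number $\phi$ such that*

$$kx_2^s+1-e^{H(s+\phi)}\to0.$$

*Moreover, $u^s$ and $f_0(x^s)-f^*$ are $O(e^{-\eta s/3})$.*

*Proof* We may assume $k=1$, since the general case follows on replacing $f_0(x)$ by $f_0(kx)/k$. Write $x=(a,b)$, and put $\mu=\eta/3$ and $\beta=e^\mu-1$. For $a>\beta$ define

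$$\sigma(a)=(a-\beta)^{-1/2},\qquad c(a)=e^{-\mu\sigma(a)},\qquad\theta(a)=e^{H(\sigma(a))}-1,$$

$$h(a,b)=c(a)\,[b-\theta(a)].$$

For $a\le\beta$ let $c=h=0$. As $a\downarrow\beta$, each derivative of $c$ and of $c\theta$ is bounded by $c$ times a polynomial in $\sigma$, and so tends to zero. Hence $c$ and $h$ are $C^\infty$. The function $Q(a)=\int_\beta^ac(t)\,dt$ is convex, vanishes for $a\le\beta$, and is positive for $a>\beta$.

Choose $R>\max\{1,\beta,\sup\theta\}$. Let $g$ be an even $C^\infty$ function that vanishes on $[-1,1]$ and has $g''>0$ elsewhere. Let $\chi\ge0$ be a $C^\infty$ function equal to $1$ for $\|x\|\le3R$ and to $0$ for $\|x\|\ge4R$. We set

$$f_0(x)=Q(a)+\frac\delta2\,\chi(x)h(x)^2+g\Big(\frac bR\Big)+g\Big(\frac{\|x\|}{2R}\Big). \tag{8}$$

We first show that $f_0$ is convex for small $\delta>0$. Only the second term of (8) can fail to be convex, and its Hessian vanishes when $a\le\beta$ or $\|x\|\ge4R$. On the annulus $3R\le\|x\|\le4R$, the Hessian of the last term is uniformly positive definite, which suffices for small $\delta$.

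On the remaining set, where $a>\beta$ and $\|x\|<3R$, the function $\sigma$ is bounded away from zero and $\sigma'=-\sigma^3/2$. Thus, uniformly on this set,

$$c'=\tfrac\mu2\sigma^3c,\qquad h=O(c),\qquad h_a=O(\sigma^3c),\qquad h_{aa}=O(\sigma^6c).$$

The Hessian of $Q+\delta h^2/2$ is therefore

$$\begin{pmatrix}c'+\delta\,O(\sigma^6c^2)&\delta\,O(\sigma^3c^2)\\ \delta\,O(\sigma^3c^2)&\delta c^2\end{pmatrix},$$

with determinant $\delta c^2[c'+\delta\,O(\sigma^6c^2)]$. Because $\sigma^3c$ is bounded, $\sigma^6c^2=O(c')$. The matrix is thus positive definite throughout the set when $\delta$ is small, and we fix such a $\delta$.

The function $f_0$ is nonnegative and coercive, and $f_0(0)=0$. The program is therefore regular, with $f^*=0$. Consider any run $x^s=(a_s,b_s)$. Proposition 3 gives $f_0(x^s)\to0$, so $\limsup a_s\le\beta$ and $\limsup|b_s|\le R$. Since $a_s>-1$, we have $\|x^s\|<2R$ for large $s$. From now on $s$ is large.

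The first component of the equation $u^s=\nabla f_0(x^s)$ is

$$u_1^s=c(a_s)+\delta\,h(x^s)h_a(x^s).$$

Since $u_1^s>0$, we must have $a_s>\beta$. Hence $\sigma_s=\sigma(a_s)\to\infty$ and $u_1^s=c(a_s)(1+o(1))$. Put $\tau_s=-\mu^{-1}\ln u_1^s$, so that $\tau_s=\sigma_s+o(1)$. The dual update gives

$$\tau_s-\tau_{s-1}=\mu^{-1}\ln(1+a_s)=\mu^{-1}\ln(e^\mu+\sigma_s^{-2})=1+O(\sigma_s^{-2}).$$

It follows that $\sigma_s/s\to1$. The error terms are then summable, and for some $\phi$,

$$\sigma_s=s+\phi+o(1),\qquad \ln[1+\theta(a_s)]=H(s+\phi)+o(1). \tag{9}$$

The second component of $u^s=\nabla f_0(x^s)$ is

$$u_2^s=R^{-1}g'(b_s/R)+\delta\,c(a_s)^2[b_s-\theta(a_s)].$$

If $b_s\le\theta(a_s)$, both terms on the right would be nonpositive, because $\theta<R$. Hence $b_s>\theta(a_s)$. As $b_s>-R$, the first term is nonnegative, and so

$$0<b_s-\theta(a_s)\le\delta^{-1}e^{2\mu\sigma_s}u_2^s. \tag{10}$$

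The left inequality in (10), together with (2), (9), and (7), gives

$$\ln\frac{u_2^0}{u_2^N}=\sum_{s=1}^N\ln(1+b_s)\ge\sum_{s=1}^NH(s+\phi)-o(N)\ge3\mu N-o(N).$$

The right side of (10) therefore tends to zero, and (9) yields $1+b_s-e^{H(s+\phi)}\to0$.

These estimates also show that $u^s=O(e^{-\mu s})$. Finally, convexity and $f_0(0)=0$ give $0\le f_0(x^s)\le(u^s)^{\mathrm T}x^s=O(e^{-\mu s})$. ∎

It remains to choose $H$. We splice together nearly extremal vectors for widely separated members of $W$. The phase $\phi$ depends on $u^0$, so we vary the alignment from one piece to the next.

**Proposition 6** [splicing] *For every averaging rule $W$ and every $\epsilon>0$, there are $\eta>0$ and $H$ satisfying the hypotheses of Proposition 5 such that*

$$\liminf_{l\to\infty}\sum_sw_s^l\,e^{H(s+\phi)}\le\Gamma(W)+\epsilon\qquad\text{for every }\phi\in\Re.$$

*Proof* Write $\Gamma=\Gamma(W)$. Choose $\eta\in(0,1)$ with $e^\eta(\Gamma+2\eta)\le\Gamma+\epsilon$, and then $M\ge1$ with $\liminf_l\gamma_M(w^l)<\Gamma+\eta$. Put $Y=\ln M$.

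Replacing each $z_s$ by $\max\{z_s,\eta\}$ preserves admissibility and raises a weighted mean by at most $\eta$. Hence, for infinitely many $l$, there is a vector $y\in[\ln\eta,Y]^{N_l}$ with

$$\sum_{s=1}^ty_s\ge0\quad(t=1,\dots,N_l),\qquad\sum_sw_s^le^{y_s}\le\Gamma+2\eta. \tag{11}$$

Let $\phi_0,\phi_1,\dots$ be a sequence that has every real number as a cluster point, and let $S_0=l_0=0$. For $j=1,2,\dots$, first choose an integer

$$T_j\ge j\,(S_{j-1}+|\phi_{j-1}|+|\phi_j|+2). \tag{12}$$

Then choose $l_j>l_{j-1}$, and a vector $y^j$ satisfying (11) for $l=l_j$, such that

$$S_j=N_{l_j}>T_j,\qquad\sum_{s\le T_j}w_s^{l_j}\le\frac1j.$$

Let $B\ge0$ be a $C^\infty$ function supported in $[-1,1]$ whose integer translates sum to $1$. Then $B(0)=1$, and $B$ vanishes at the other integers. We define

$$H=\eta+Y-\sum_{j\ge1}H_j,\qquad H_j(\sigma)=\sum_{s=T_j+1}^{S_j}(Y-y_s^j)\,B(\sigma-\phi_j-s).$$

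The coefficients $Y-y^j_s$ lie in $[0,D]$, where $D=Y-\ln\eta$. The function $H_j$ vanishes outside the interval $(T_j+\phi_j,\ S_j+\phi_j+1)$. By (12), these intervals are disjoint, occur in increasing order, and tend to infinity. Thus $H$ is $C^\infty$ and is bounded together with each derivative. Also $H\le\eta+Y$, and

$$H(s+\phi_j)=\eta+y_s^j\qquad\text{for }T_j<s\le S_j.$$

It follows that

$$\sum_sw_s^{l_j}e^{H(s+\phi_j)}\le e^\eta\Big(\Gamma+2\eta+\frac Mj\Big).$$

Since $e^H$ is Lipschitz continuous, passing to a subsequence with $\phi_j\to\phi$ gives the asserted inequality.

To verify (7), fix $\phi$. For large $N$, let $j$ be the last index with $T_j+\phi_j<N+\phi$. The functions $H_i$ with $i>j$ vanish at the points $1+\phi,\dots,N+\phi$. Each translate of $B$ has sum at most $1$ over these points, so the functions $H_i$ with $i<j$ together contribute at most $DS_{j-1}$.

In $H_j$, only the terms with $s<N+\phi-\phi_j+1$ can contribute. If $t\le S_j$ is the last such index, their contribution is at most $\sum_{s=1}^t(Y-y_s^j)\le Yt$, by (11). Altogether,

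$$\sum_{s=1}^NH(s+\phi)\ge\eta N-DS_{j-1}-Y(|\phi|+|\phi_j|+1).$$

By (12), $(j-1)(S_{j-1}+|\phi_j|)\le T_j+\phi_j<N+\phi$, and $j\to\infty$ as $N\to\infty$. The right side above is therefore $\eta N-o(N)$. ∎

*Proof of Theorem 2* Fix a run and an index $i$, and put $z_s=kf_i(x^s)+1$. By Proposition 3 and (2), there are $\rho,M\ge1$ such that every initial segment of $(\rho z_1,z_2,z_3,\dots)$ is admissible and bounded by $M$. By concavity,

$$kf_i(\bar x^l)+1\ge\sum_sw_s^lz_s\ge\gamma_M(w^l)-Mw_1^l.$$

The lower limit of the right side is at least $\Gamma(W)$, which proves the first property.

For the second, we take $H$ from Proposition 6 and $f_0$ from Proposition 5. An averaging rule carries null sequences to null sequences. Hence, for every $u^0>0$ there is a $\phi$ with

$$k\bar x_2^l+1=\sum_sw_s^le^{H(s+\phi)}+o(1),$$

and the lower limit of this expression is at most $\Gamma(W)+\epsilon$.

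For the third, Proposition 3 and convexity show that $\{\bar x^l\}$ is bounded and that $\limsup_lf_0(\bar x^l)\le f^*$. Thus $\operatorname{dist}(\bar x^l,X^*)\to0$ if and only if $v(\bar x^l)\to0$. By the first two properties, $W$ is valid if and only if $\Gamma(W)=1$. Since $\gamma_M$ is nonincreasing in $M$, Proposition 4 shows that this is equivalent to $\Delta(w^l)\to0$. ∎

*Proof of Corollary 1* By Theorem 2, the supremum is $[1-\Gamma(W)]/k$. In the first row of Table 2 the weights are nonincreasing, so $\Gamma=1$. In the last row, the admissible vector $(M,1/M,M,1/M,\dots)$ shows that $\Gamma=0$.

In the other rows the weights are nondecreasing. For a nondecreasing probability vector $w\in\Re^N$ and $\delta>0$, put

$$G_\delta(w)=\prod_{s=1}^N(Nw_s+\delta)^{1/N}\le1+\delta.$$

By Proposition 1, this is the value of $\gamma$ at the vector $(w_s+\delta/N)$, and it is attained at $z_s=G_\delta(w)/(Nw_s+\delta)\le1+1/\delta$. Consequently,

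$$\gamma_{1+1/\delta}(w)\le G_\delta(w)\le\gamma_M(w)+\delta M$$

for every $M\ge1$, and so

$$\Gamma(W)=\lim_{\delta\downarrow0}\ \liminf_{l\to\infty}G_\delta(w^l).$$

For the weights $s^p$ with $p>0$, Riemann sums give $\ln G_\delta(w^l)\to\int_0^1\ln[(p+1)t^p+\delta]\,dt$. This tends to $\ln(p+1)-p$ as $\delta\downarrow0$.

For the block means, with $\alpha=r_l/N_l$,

$$G_\delta(w^l)=\delta^\alpha\Big(\frac1{1-\alpha}+\delta\Big)^{1-\alpha}\le2(1+\delta)\,\delta^\alpha.$$

If $r_l/N_l\to0$, then $G_\delta(w^l)\to1+\delta$ and $\Gamma=1$. Otherwise the upper bound gives $\Gamma=0$. ∎

## Concluding remarks

The upper bounds in this paper use little more than the product identity (2) and boundedness. The constructions show that, for the feasibility of averages with prescribed weights, nothing further can be extracted from the method. In this sense the arithmetic–geometric mean argument of [2] is best possible. The oscillation it guards against can last for any finite time in a nondegenerate linear program, and forever in a smooth convex one.

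Rules that inspect the run fall outside Theorem 2. For example, at iteration $N$ one may select, among the means of $x^{r+1},\dots,x^N$ with $0\le r<N$, one of least violation. This point violates the constraints no more than $x^N$ or the plain mean does. It approaches $X^*$ for every regular program, by the argument for the third property of Theorem 2.

Even adaptive weights cannot make up for discarding a fixed fraction $\alpha\in(0,1)$ of the iterates. Given $C>0$, let $H$ equal $-C$ on the intervals $[\alpha j!-j,\ j!+j]$ for all large $j$. Let it equal $2C/\alpha$ elsewhere, apart from identical smooth monotone transitions of unit length. Among the points $1+\phi,\dots,N+\phi$, a fraction at least $\alpha-o(1)$ receive the larger value, so (7) holds with $\eta=C$. In the program of Proposition 5, every convex combination of the $x^s$ with $\alpha j!\le s\le j!$ then has violation at least $(1-e^{-C})/k-o(1)$.

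Our results assume exact minimization and a fixed $k$. The examples of Theorem 2 depend on $W$ and $k$ and are not analytic, so the theorem does not exclude other rules for narrower classes of programs. We do not know whether every invalid rule can be defeated by one program for all values of $k$ at once.
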